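\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}[1]{{\rm tr}\left(#1\right)}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Sw}{Sw}
\newcommand{\SL}{\mathrm{SL}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Asymptotic Pseudo-Independence Without Averaging over the Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soloveychik and Tarokh studied pairs of circulant sign matrices of size $n=2^m-1$ generated by binary primitive polynomials, and obtained their asymptotic independence on average over the seeds. We remove the averaging. For every primitive $f$ and all but a fraction $O(m^{-2})$ of the primitive $g$ of degree $m$, each centered mixed moment is $O(m^{-1/2}\ln m)$ for all seeds simultaneously. For every pair of primitive polynomials, even equal or reciprocal ones, explicit seeds give the bound $O(m^{-1/2})$, and for any first seed and any fixed tolerance only a bounded number of second seeds fail. Exceptions are unavoidable: for some different non-reciprocal polynomials and some seeds, the first mixed moment tends to $1/12$.
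\end{abstract}

\section{Introduction}
Large random matrices serve as models throughout physics, statistics and engineering, largely because their spectra obey deterministic limit laws. The basic example is due to Wigner \cite{wigner}: the scaled eigenvalues of a symmetric matrix with independent random signs follow the semicircular law. A simulation that relies on such a law consumes many random bits. It is therefore useful to have \textit{pseudo-random} matrices, which are produced by a short deterministic program and share the relevant spectral features.

In one dimension, the standard pseudo-random objects are Golomb sequences, or $m$-sequences \cite{golomb}. Such a sequence has period $n=2^m-1$ and is specified by a binary primitive polynomial of degree $m$ and a seed. Soloveychik, Xiang and Tarokh \cite{sxt} built symmetric circulant sign matrices from these sequences and observed that their spectra are semicircular. Soloveychik and Tarokh \cite{st} then considered two such matrices. Their main result states that if the polynomials are different and non-reciprocal, the centered mixed moments tend to zero after averaging over both seeds. Recently, Chan \cite{chan} found errors in the moment computation of \cite{sxt}, to which the proof in \cite{st} appeals. Chan also identified the eigenvalues with the exponential sums of Evans, and deduced the semicircular law for every single matrix from a theorem of Katz \cite{katz}. That note does not treat pairs of matrices, and we are not aware of any earlier independence result for individual pairs.

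A user of the construction works with specific seeds, about which an average says little. In this article we obtain three results on individual pairs.

First, for almost all pairs of polynomials, \emph{all} seeds work. Given any primitive $f$, for all but a fraction $O(m^{-2})$ of the primitive $g$ of the same degree, each centered mixed moment is $O(m^{-1/2}\ln m)$ uniformly in both seeds. For a fixed tolerance, the exceptional fraction is at most a negative power of $n$ (Proposition \ref{prop:main}).

Second, for \emph{all} pairs of polynomials, almost all seeds work. For any first seed and any fixed tolerance, the number of second seeds that fail is bounded independently of $n$, and one explicit pair of seeds always works (Proposition \ref{prop:allpoly}). This contains the independence statement of \cite{st}, removes its hypothesis on the polynomials, and leads to joint independence of any fixed number of matrices.

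Third, the two statements cannot be merged. There are different non-reciprocal polynomials for which some seeds give dependent matrices (Section \ref{sec:ex}).

Our starting point is an estimate for joint moments, which we derive within Katz's theory of Mellin transforms \cite{katz}. The closest earlier result of this kind is the theorem of Rojas-Le\'on \cite{rojas} on the independence of Gauss sums at fixed powers of a character. If roots of the two polynomials satisfy $\alpha^u=\gamma^v$, our error term is of order $\max(u,v)/\sqrt n$. The pigeonhole principle, a familiar way of lowering exponents \cite{canetti}, supplies $u,v\leqslant\sqrt n$, and this just fails to give a decaying bound. The main additional step is to show that for almost all pairs, one of the $m$ conjugate roots yields much smaller exponents. This is a problem of simultaneous real and $2$-adic approximation, similar in spirit to \cite{mt}. The lattices involved, and their behavior under multiplication by a prime, were studied for a different purpose in \cite{els}. We do not use the moment computations of \cite{sxt,st}.

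Section \ref{sec:not} fixes the notation and Section \ref{sec:con} recalls the construction. Section \ref{sec:ind} proves the moment estimate and treats arbitrary polynomials. Section \ref{sec:all} treats arbitrary seeds. Section \ref{sec:ex} contains examples, and Section \ref{sec:conc} concludes.

\section{Notation}
\label{sec:not}
Throughout, $m\geqslant2$, $q=2^m$, $n=q-1$ and $\F=GF(q)$. All primitive polynomials are binary and of degree $m$, and $\hat f(x)=x^mf(1/x)$ is the reciprocal of $f$. We put
\begin{equation}
T(x)=x+x^2+x^4+\dots+x^{q/2}\in GF(2),\qquad \psi(x)=(-1)^{T(x)},\qquad x\in\F.
\end{equation}
The letters $\chi,\rho$ denote characters of $\F^*$, and $\E_\chi$ is the average over all $n$ of them. Matrices are indexed by residues modulo $n$, and $\tr{\A}=\frac1n{\rm Tr}(\A)$. We write $\Z_n^*$ for the invertible residues and $\tau$ for the divisor function. Constants implied by $O(\cdot)$ are absolute unless a dependence is shown by a subscript.

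\section{The Pseudo-Random Construction}
\label{sec:con}

\subsection{Golomb Sequences}
Let $f$ be primitive and let $\alpha$ be one of its roots, so that $\alpha$ generates $\F^*$. Up to a reversal of time, which does not affect the matrices below, the Golomb sequences of $f$ are $\varphi(i)=T(a\alpha^i)$ with $a\in\F^*$. We call $a$ the \textit{seed}. The matrix of \cite{sxt} has signs $(-1)^{\varphi(i-j)+\varphi(j-i)}$, so we set
\begin{equation}
\label{eq:A}
\A(\alpha,a)=\Big\{\frac{1}{2\sqrt q}\,\psi\big(a(\alpha^{i-j}+\alpha^{j-i})\big)\Big\}_{i,j=0}^{n-1}.
\end{equation}
The papers \cite{sxt,st} divide by $2\sqrt n$ instead of $2\sqrt q$. This changes a moment of order $t$ by $O_t(1/n)$.

\begin{definition}
The ensemble $\mathcal A(f)$ consists of the matrices $\pm\A(\alpha,a)$, $a\in\F^*$, with the uniform measure.
\end{definition}

Since $\A(\alpha^2,a^2)=\A(\alpha^{-1},a)=\A(\alpha,a)$, any root of $f\hat f$ produces the same ensemble.

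\subsection{Mixed Moments}
Let $\beta_t$ be the moments of the semicircular law on $[-1,1]$. Thus $\beta_t=0$ for odd $t$, and $2^t\beta_t$ is the Catalan number $C_{t/2}$ for even $t$. For $t,s\geqslant1$ put
\begin{equation}
\mu_{ts}(\A,\B)=\tr{(\A^t-\beta_t\I)(\B^s-\beta_s\I)},\qquad
\Delta(\A,\B)=\sup_{t,s\geqslant1}\frac{|\mu_{ts}(\A,\B)|}{t+s}.
\end{equation}
Changing the sign of $\A$ or $\B$ does not change $|\mu_{ts}|$, so the signs play no role in our bounds.

\begin{definition}[\cite{st}]
Two sequences of matrices from these ensembles, of matching sizes, are asymptotically independent if $\mu_{ts}\to0$ as $m\to\infty$ for all $t,s\geqslant1$.
\end{definition}

In this notation, the main result of \cite{st} is that $\E\,\mu_{ts}(\A,\B)\to0$ when $\A\in\mathcal A(f)$ and $\B\in\mathcal A(g)$ are drawn independently and $g\notin\{f,\hat f\}$.

\subsection{Eigenvalues}
All our matrices are circulant, so they share the eigenvectors $(\omega^j)_j$, where $\omega$ runs over the complex $n$-th roots of unity. As noted in \cite{chan}, the corresponding eigenvalue of $\A(\alpha,a)$ is
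\begin{equation}
\label{eq:eig}
\lambda_a(\chi)=\frac1{2\sqrt q}\sum_{x\in\F^*}\psi\big(a(x+x^{-1})\big)\chi(x),
\end{equation}
where $\chi$ is the character with $\chi(\alpha)=\omega$. By Weil's bound, $\lambda_a(\chi)\in[-1,1]$. Hence $\A^t-\beta_t\I$ has operator norm at most $1$ and $|\mu_{ts}|\leqslant1$. It follows that asymptotic independence is equivalent to $\Delta\to0$.

\section{Asymptotic Pseudo-Independence}
\label{sec:ind}

\subsection{Joint Moments}
This is the only place where we use $\ell$-adic sheaves. Fix an odd prime $\ell$ and identify $\overline{\mathbb Q}_\ell$ with $\mathbb C$. Let $\mathcal P$ be the category of perverse sheaves on $\mathbb G_m/\F$ that geometrically have no shifted Kummer sheaf as a subobject or quotient. Under middle convolution $*$ it is a Tannakian category, as is its analog over $\overline\F$ \cite{gl,katz}. The unit is the skyscraper $\delta_1$, and $\dim N$ is the Euler characteristic of $N$. Each object $N$ has Tannakian groups $G_{\rm geom}\subseteq G_{\rm arith}\subseteq{\rm GL}_{\dim N}$. We denote its trace function by $t_N$ and its generic rank by $\rk N$, and we put $\hat t_N(\chi)=\sum_{x\in\F^*}t_N(x)\chi(x)$. We need the following known facts; see also the survey \cite{fresan}.

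\begin{lemma}[\cite{katz,gl}]
\label{lem:katz}
\leavevmode
\begin{enumerate}
\item A convolution of objects that are pure of weight $0$ is pure of weight $0$, and hence geometrically semisimple. If the factors are totally wildly ramified at $0$ and $\infty$, then for every $\chi$ its transform $\hat t(\chi)$ is the product of those of the factors \cite[Ch.~2--5]{katz}.
\item A geometrically irreducible object of weight $0$ with finite $G_{\rm geom}$ is punctual \cite[Ch.~8]{katz}.
\item Over $\overline\F$, the objects of dimension one form a group isomorphic to the product of $\overline\F^*$ and a free abelian group \cite[Th.~8.6.1]{gl}. Since the characteristic is $2$, this group has no element of order two.
\item For $a\in\F^*$, the Evans object $E_a=\mathcal L_{\psi(a(x+1/x))}(1/2)[1]$ has dimension $2$, is pure of weight $0$, and has $G_{\rm geom}=G_{\rm arith}=\SL_2$ \cite[Ch.~14]{katz}.
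\end{enumerate}
\end{lemma}

We also use the inequality
\begin{equation}
\label{eq:rank}
\rk(N*N')\leqslant\rk N\dim N'+\dim N\rk N'
\end{equation}
from \cite[Ch.~28]{katz}, whose proof we recall. By the Euler--Poincar\'e formula, $\dim N$ is the sum of the Swan conductors of $N$ at $0$ and $\infty$ and of its local conductors at the points of $\mathbb G_m$. The object $N*N'$ is a quotient of the convolution with compact supports. The generic rank of the latter is, up to sign, the Euler characteristic of $N\otimes[x\mapsto z/x]^*N'$ for general $z$. The two factors then have disjoint singularities in $\mathbb G_m$, so each local conductor is multiplied by the rank of the other factor. At $0$ and $\infty$ one has $\Sw(V\otimes V')\leqslant\rk V\Sw V'+\Sw V\rk V'$. Summing these contributions gives (\ref{eq:rank}).

\begin{lemma}
\label{lem:key}
Let $(u_i,a_i,\rho_i)$, $1\leqslant i\leqslant k$, be pairwise distinct triples, where $u_i$ is an odd positive integer, $a_i\in\F^*$, and $\rho_i$ is a character. For all integers $t_i\geqslant0$,
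\begin{equation}
\Big|\E_\chi\prod_{i=1}^k\lambda_{a_i}(\rho_i\chi^{u_i})^{t_i}-\prod_{i=1}^k\beta_{t_i}\Big|\leqslant\frac1{2\sqrt q}\sum_{i=1}^kt_iu_i.
\end{equation}
\end{lemma}
\begin{proof}
Let $[u]$ be the map $x\mapsto x^u$, which is finite \'etale for odd $u$. Put $N_i=[u_i]_*(E_{a_i}\otimes\mathcal L_{\rho_i})$. This is a shifted lisse sheaf of rank $u_i$. It is pure of weight $0$ and totally wild at $0$ and $\infty$, and
\begin{equation}
\hat t_{N_i}(\chi)=-2\lambda_{a_i}(\rho_i\chi^{u_i}).
\end{equation}
Twisting by $\mathcal L_\rho$ and taking the direct image under the finite homomorphism $[u]$ are tensor functors for convolution. Hence $N_i$, like $E_{a_i}$, has dimension $2$ and determinant $\delta_1$. In particular $G_{\rm arith}(N_i)\subseteq\SL_2$.

Geometrically, and up to shift, $[u_i]^*N_i$ is the direct sum of the sheaves
\begin{equation}
\label{eq:summands}
\mathcal L_{\psi(a_i(\zeta x+\zeta^{-1}x^{-1}))}\otimes\mathcal L_{\rho_i},\qquad \zeta^{u_i}=1.
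\end{equation}
The sheaf $\mathcal L_{\psi(cx+c'/x)}$ is wildly ramified unless $c=c'=0$. So the summands are pairwise non-isomorphic, and $N_i$ is geometrically irreducible by Mackey's criterion.

Suppose that $N_i\cong N_j$ geometrically. Comparing ranks gives $u_i=u_j$. Comparing the summands (\ref{eq:summands}) gives $a_i=a_j\zeta=a_j\zeta^{-1}$ for some $\zeta$, and then $\rho_i=\rho_j$. As $\zeta^2=1$ forces $\zeta=1$, the two triples coincide. Thus the $N_i$ are pairwise non-isomorphic.

An irreducible reductive subgroup of $\SL_2$ is finite, or is the normalizer of a maximal torus, or is $\SL_2$. For $G_{\rm geom}(N_i)$, the first case is excluded by part 2 of Lemma \ref{lem:katz}. The second is excluded by part 3, since the normalizer has a character of order two. So $G_{\rm geom}(N_i)=\SL_2$.

Now let $N=\bigoplus_iN_i$. By the Goursat--Kolchin--Ribet criterion \cite[Ch.~13]{katz}, $G_{\rm geom}(N)=\SL_2^k$ unless $N_i\cong N_j*L$ geometrically for some $i\neq j$ and some $L$ of dimension one. In that case, taking determinants gives $L*L\cong\delta_1$. Part 3 then gives $L\cong\delta_1$ and $N_i\cong N_j$, which is impossible. Therefore
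\begin{equation}
\label{eq:group}
G_{\rm geom}(N)=G_{\rm arith}(N)=\SL_2^k.
\end{equation}

Put $M=N_1^{*t_1}*\dots*N_k^{*t_k}$ and $t=\sum_it_i$. By part 1 and Fourier inversion,
\begin{equation}
t_M(1)=(-2)^t\,\E_\chi\prod_i\lambda_{a_i}(\rho_i\chi^{u_i})^{t_i}.
\end{equation}
Being geometrically semisimple, $M$ is canonically the sum of a punctual object and of $\mathcal G[1]$, where $\mathcal G$ is a middle extension sheaf. The punctual summand at $1$ corresponds to the $G_{\rm geom}(N)$-invariants of $M$. By (\ref{eq:group}), over $\F$ it is a sum of copies of $\delta_1$. The number of copies is $\prod_i2^{t_i}\beta_{t_i}$, because the invariants of $\SL_2$ in the $t_i$-th tensor power of its standard representation have dimension $2^{t_i}\beta_{t_i}$.

The stalk of $\mathcal G$ at $1$ has weights at most $-1$ and dimension at most $\rk M$. Hence
\begin{equation}
\Big|t_M(1)-2^t\prod_i\beta_{t_i}\Big|\leqslant\frac{\rk M}{\sqrt q}.
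\end{equation}
By (\ref{eq:rank}), the ratio $\rk/\dim$ is subadditive under convolution, so $\rk M\leqslant2^{t-1}\sum_it_iu_i$. It remains to divide by $2^t$. The sign $(-1)^t$ does not matter, as $\prod_i\beta_{t_i}=0$ for odd $t$.
\end{proof}

Next we translate this estimate into a statement about matrices. The exponents need not be coprime to $n$.

\begin{lemma}
\label{lem:mat}
\leavevmode
\begin{enumerate}
\item Let $\alpha_1,\dots,\alpha_k$ be generators of $\F^*$ and let $u_1,\dots,u_k$ be odd positive integers with $\alpha_1^{u_1}=\dots=\alpha_k^{u_k}$. If the pairs $(u_i,a_i)$ are distinct, then
\begin{equation}
\label{eq:joint}
\Big|{\rm tr}\Big(\prod_i\A(\alpha_i,a_i)^{t_i}\Big)-\prod_i\beta_{t_i}\Big|\leqslant\frac1{2\sqrt q}\sum_it_iu_i.
\end{equation}
For $k=2$ we also have $\Delta(\A(\alpha_1,a_1),\A(\alpha_2,a_2))\leqslant\max(u_1,u_2)/\sqrt q$.
\item Let $\alpha,\gamma$ be generators of $\F^*$ and let $r$ be the order of $\gamma/\alpha$. For every $a\in\F^*$,
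\begin{equation}
\label{eq:res}
\Big|\mu_{ts}(\A(\alpha,a),\A(\gamma,a))-\frac{\beta_{t+s}-\beta_t\beta_s}{r}\Big|\leqslant\frac{(t+s)r}{\sqrt q}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z$ be the common value of the $\alpha_i^{u_i}$, and let $\rho_{i,\omega}$ be the character that sends $\alpha_i$ to $\omega$. Evaluating at $\alpha_i$ shows that $\rho_{i,\omega}\chi^{u_i}=\rho_{i,\omega\chi(z)}$. For each $\chi$, the map $\omega\mapsto\omega\chi(z)$ permutes the $n$-th roots of unity. Thus (\ref{eq:eig}) gives
\begin{equation}
\label{eq:double}
{\rm tr}\Big(\prod_i\A(\alpha_i,a_i)^{t_i}\Big)=\frac1n\sum_\omega\E_\chi\prod_i\lambda_{a_i}(\rho_{i,\omega}\chi^{u_i})^{t_i}.
\end{equation}
Applying Lemma \ref{lem:key} for each $\omega$ proves (\ref{eq:joint}). The bound on $\Delta$ follows from the identity
\begin{equation}
\label{eq:center}
\mu_{ts}(\A,\B)=\big[\tr{\A^t\B^s}-\beta_t\beta_s\big]-\beta_s\big[\tr{\A^t}-\beta_t\big]-\beta_t\big[\tr{\B^s}-\beta_s\big],
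\end{equation}
whose last two terms contribute at most $(t+s)/(2\sqrt q)$ by the case $k=1$.

For part 2, note that $r$ is odd and use (\ref{eq:double}) with $(\alpha_1,\alpha_2)=(\alpha,\gamma)$ and $u_1=u_2=r$. We have $\rho_{1,\omega}=\rho_{2,\omega}$ exactly when $\rho_{1,\omega}(\gamma/\alpha)=1$, which holds for a fraction $1/r$ of the $\omega$. For those $\omega$, Lemma \ref{lem:key} with $k=1$ gives the main term $\beta_{t+s}$. For the others, it applies with $k=2$ and gives $\beta_t\beta_s$. In both cases the error is at most $(t+s)r/(2\sqrt q)$, and (\ref{eq:center}) completes the proof.
\end{proof}

\subsection{Arbitrary Polynomials}
Lemma \ref{lem:mat} shows that the centered powers of the matrices within one ensemble are nearly orthogonal. By the usual Bessel-type argument for nearly orthogonal vectors, no fixed matrix can correlate with many of them.

\begin{lemma}
\label{lem:bessel}
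Let $\gamma$ generate $\F^*$, let $s\geqslant1$ and $\delta>0$, and let $\X$ be a real matrix with $\tr{\X\X^\top}\leqslant1$. Suppose that $|\tr{\X(\A(\gamma,b)^s-\beta_s\I)}|\geqslant\delta$ for all $b$ in a non-empty set $\mathcal S\subseteq\F^*$. Then
\begin{equation}
\delta^2\leqslant\frac1{|\mathcal S|}+\frac{2s}{\sqrt q}.
\end{equation}
In particular, $|\mathcal S|\leqslant2/\delta^2$ if $\delta^2\geqslant4s/\sqrt q$.
\end{lemma}
\begin{proof}
Put $\Y_b=\A(\gamma,b)^s-\beta_s\I$. The operator norm bound and Lemma \ref{lem:mat} with $u_1=u_2=1$ give
\begin{equation}
\label{eq:gram}
\tr{\Y_b^2}\leqslant1,\qquad|\tr{\Y_b\Y_{b'}}|\leqslant2s/\sqrt q\quad(b\neq b').
\end{equation}
Let $\Y=\sum_{b\in\mathcal S}\pm\Y_b$, where each sign is that of $\tr{\X\Y_b}$. By the Cauchy--Schwarz inequality,
\[
\delta^2|\mathcal S|^2\leqslant\tr{\X\Y}^2\leqslant\tr{\Y^2}\leqslant|\mathcal S|+2s|\mathcal S|^2/\sqrt q.\qedhere
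\]
\end{proof}

\begin{prop}
\label{prop:allpoly}
Let $f$ and $g$ be any primitive polynomials, possibly equal or reciprocal, with roots $\alpha$ and $\gamma$.
\begin{enumerate}
\item Let $q^{-1/4}\leqslant\eps\leqslant1/2$. For every $a\in\F^*$, at most $2\eps^{-2}\ln(1/\eps)$ seeds $b$ satisfy $\Delta(\A(\alpha,a),\A(\gamma,b))>\eps$.
\item The seeds $a=1$ and $b=\gamma$ satisfy $\Delta(\A(\alpha,1),\A(\gamma,\gamma))\leqslant m^{-1/2}$.
\item For independent $\A\in\mathcal A(f)$ and $\B\in\mathcal A(g)$, we have $\E\,\mu_{ts}(\A,\B)^2\leqslant5ts/n$.
\end{enumerate}
\end{prop}
\begin{proof}
Put $\X_a=\A(\alpha,a)^t-\beta_t\I$, and let $\Y_b$ be as above.

1) If $\Delta>\eps$, then $|\mu_{ts}|>\delta:=\eps(t+s)$ for some $t,s$, and necessarily $t+s<1/\eps$. Since $\delta^2\geqslant4s\eps^2\geqslant4s/\sqrt q$, Lemma \ref{lem:bessel} with $\X=\X_a$ allows at most $2/\delta^2$ such $b$ for each $(t,s)$. The total is at most
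\begin{equation}
\sum_{2\leqslant j<1/\eps}\frac{2(j-1)}{\eps^2j^2}\leqslant2\eps^{-2}\ln(1/\eps).
\end{equation}

2) By (\ref{eq:A}), the $(2i,2j)$ entry of $\A(\alpha,a^2)$ equals the $(i,j)$ entry of $\A(\alpha,a)$. So squaring both seeds conjugates both matrices by the same permutation and preserves $\mu_{ts}$. For $a=1$, the moment therefore takes the same value at the $m$ distinct seeds $b=\gamma^{2^i}$. Lemma \ref{lem:bessel} gives $\mu_{ts}^2\leqslant1/m+2s/\sqrt q$. Dividing by $(t+s)^2\geqslant4s$ and using $\sqrt q\geqslant2m/3$, we get $\Delta^2\leqslant\frac1{4m}+\frac1{2\sqrt q}\leqslant\frac1m$.

3) Let $\mathbf P$ and $\mathbf Q$ be the $n\times n$ matrices whose rows list the eigenvalues of the $\X_a$ and of the $\Y_b$, indexed by $\omega$ and divided by $\sqrt n$. The entries of $\mathbf P\mathbf Q^\top$ are the moments $\mu_{ts}$. In the Frobenius norm,
\begin{equation}
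\|\mathbf P\mathbf Q^\top\|_F^2={\rm Tr}(\mathbf P^\top\mathbf P\,\mathbf Q^\top\mathbf Q)\leqslant\|\mathbf P\mathbf P^\top\|_F\,\|\mathbf Q\mathbf Q^\top\|_F.
\end{equation}
By (\ref{eq:gram}), $\|\mathbf Q\mathbf Q^\top\|_F^2\leqslant n+4s^2n^2/q\leqslant5s^2n$, and likewise $\|\mathbf P\mathbf P^\top\|_F^2\leqslant5t^2n$. Dividing by $n^2$ gives the claim.
\end{proof}

Part 3 implies that $\E\,\mu_{ts}\to0$, which is the statement of \cite{st}. The seeds in part 2 are easy to generate: $a=1$ is the phase with $\varphi(2i)=\varphi(i)$, and $b=\gamma$ is the same phase of the second sequence advanced by one step. For more than two matrices, any unbounded number of random bits suffices.

\begin{corollary}
\label{cor:k}
Fix $k$. For each $m$, take arbitrary generators $\alpha_1,\dots,\alpha_k$ and an arbitrary seed $a_1$. Draw $a_2,\dots,a_k$ independently and uniformly from arbitrary subsets of $\F^*$ of size at least $L_m$. If $L_m\to\infty$, then for all $t_1,\dots,t_k\geqslant0$,
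\begin{equation}
{\rm tr}\Big(\prod_i\A(\alpha_i,a_i)^{t_i}\Big)\to\prod_i\beta_{t_i}
\end{equation}
in probability. If $\sum_m1/L_m<\infty$, the convergence is almost sure.
\end{corollary}
\begin{proof}
Put $\X_i=\prod_{j\leqslant i}\A(\alpha_j,a_j)^{t_j}$, and fix $\delta>0$. Condition on $a_1,\dots,a_{i-1}$ and apply Lemma \ref{lem:bessel} to $\X_{i-1}$. For large $m$, the probability that $|\tr{\X_i}-\beta_{t_i}\tr{\X_{i-1}}|\geqslant\delta$ is at most $2/(\delta^2L_m)$. Outside these $k-1$ events, the total error is at most $(k-1)\delta+t_1/(2\sqrt q)$. The almost sure statement follows from the Borel--Cantelli lemma.
\end{proof}

\section{Pseudo-Independence for All Seeds}
\label{sec:all}
We now study the worst case over the seeds,
\begin{equation}
D(f,g)=\max\{\Delta(\A,\B):\A\in\mathcal A(f),\ \B\in\mathcal A(g)\}.
\end{equation}

\subsection{The Height of a Pair}
\begin{definition}
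The height $H(f,g)$ is the minimum of $\max(u,v)$ over all positive integers $u,v$, roots $\alpha$ of $f$ and roots $\gamma$ of $g\hat g$ such that $\alpha^u=\gamma^v$. The pair $(f,g)$ is resonant if the minimum is attained with $u=v$.
\end{definition}

Fix a root $\alpha$ of $f$ and let $\alpha^d$, $d\in\Z_n^*$, be a root of $g$. The lattice
\begin{equation}
L(d)=\{(u,v)\in\Z^2:u\equiv dv\pmod n\}
\end{equation}
has covolume $n$. By Minkowski's theorem it has a non-zero vector of sup-norm at most $\sqrt n$, and both coordinates of such a vector are non-zero. The roots of $g\hat g$ are the $\alpha^{\pm2^jd}$, so
\begin{equation}
\label{eq:height}
H(f,g)=\min_{j\geqslant0}\ \min_{0\neq w\in L(2^jd)}\|w\|_\infty\leqslant\sqrt n.
\end{equation}
Given $d$, the height can thus be computed by $m$ reductions of planar lattices.

\begin{prop}
\label{prop:height}
Let $f,g$ be primitive and put $H=H(f,g)$. Then
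\begin{equation}
D(f,g)\leqslant\frac H{\sqrt q}\ \text{ if $(f,g)$ is not resonant},\qquad
\Big|D(f,g)-\frac1{8H}\Big|\leqslant\frac H{\sqrt q}\ \text{ if it is}.
\end{equation}
In particular, along a sequence of pairs with $H=o(\sqrt n)$, asymptotic independence holds for all seeds if and only if no infinite subsequence consists of resonant pairs of bounded height.
\end{prop}
\begin{proof}
Take a minimal relation $\alpha^u=\gamma^v$. Factors of $2$ in $u$ and $v$ can be absorbed by passing to conjugate roots, so we may assume that $u$ and $v$ are odd. If the pair is not resonant, then $u\neq v$, and part 1 of Lemma \ref{lem:mat} applies to all seeds.

If the pair is resonant, take $u=v=H$. By minimality, $\gamma/\alpha$ has order $H$. Part 1 of Lemma \ref{lem:mat} covers the seeds $a\neq b$, and part 2 covers $a=b$. Finally, $|\beta_{t+s}-\beta_t\beta_s|/(t+s)\leqslant1/8$, with equality for $t=s=1$.
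\end{proof}

\subsection{Typical Heights}
The bound (\ref{eq:height}) gives no decay in Proposition \ref{prop:height}. The next lemma shows that it can be improved for nearly all $d$.

\begin{lemma}
\label{lem:count}
There is an absolute constant $c>0$ with the following property. Let $m^{-1/2}\leqslant\eps\leqslant1/2$, and call $d\in\Z_n^*$ bad if none of the lattices $L(2^jd)$, $j\geqslant0$, has a non-zero vector of sup-norm at most $\eps\sqrt n$. Then the number of bad $d$ is
\begin{equation}
O\Big(\frac n{\eps^2}\exp\Big(-\frac{c\,\eps^2m}{\ln(1/\eps)}\Big)\Big).
\end{equation}
\end{lemma}
\begin{proof}
We may assume that $m$ is large. We attach a real and a $2$-adic coordinate to each bad $d$. We then show that these coordinates are confined to a small Cantor-type set, and that they cannot concentrate there. Put $\eta=\eps/2$ and $W=4\sqrt n/\eps$.

\smallskip\noindent\textit{Step 1: coordinates.}
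Let $d$ be bad. The Euclidean lengths of a reduced basis of $L(d)$ both exceed $\eps\sqrt n$, and their product is at most $2n/\sqrt3$. So $L(d)$ has a basis $(u_1,v_1),(u_2,v_2)$ with entries at most $W/2$ in absolute value, and we may arrange that $0\leqslant u_1\leqslant u_2$. Its determinant is $\pm n$, which gives $u_2\geqslant n/W$. Also $\gcd(u_1,u_2)=1$, because $L(d)$ contains a vector with first coordinate $1$. If $u_2$ is even, add the first vector to the second. In this way we fix, for each bad $d$, a basis $(u,v),(U,V)$ such that
\begin{equation}
\label{eq:basis}
\begin{gathered}
U\text{ is odd},\qquad n/W\leqslant U\leqslant W,\qquad0\leqslant u<U,\qquad\gcd(u,U)=1,\\
|V|\leqslant W,\qquad Uv-uV=\sigma n,\qquad\sigma=\pm1.
\end{gathered}
\end{equation}
The quadruple $(\sigma,U,u,V)$ determines $L(d)$, and hence $d$. Let $\kappa\in2^{\Z}$ satisfy $\kappa\sqrt n\leqslant U<2\kappa\sqrt n$, so that $\eps/8<\kappa\leqslant4/\eps$. Until the last step we fix $\kappa$ and consider only the bad $d$ with this value. Put
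\begin{equation}
\theta(d)=u/U,\qquad\Lambda_j(d)=\{(x,y)\in\Z^2:xv\equiv yV\pmod{2^j}\}.
\end{equation}
As $n$ is odd, $v$ and $V$ are not both even. So $\Z^2/\Lambda_j(d)$ is cyclic of order $2^j$.

Let $j_0$ be the least integer with $2^{j_0}\geqslant64/\eps^2$, and define
\begin{equation}
\Phi_{\theta,j}(x,y)=\Big(\kappa(x\theta-y),\ \frac x{\kappa2^j}\Big).
\end{equation}
This map sends sublattices of $\Z^2$ of index $2^j$ to lattices of covolume $1$. We claim that for bad $d$ and $j\geqslant j_0$,
\begin{equation}
\label{eq:noshort}
\|\Phi_{\theta(d),j}(w)\|_\infty>\eta\quad\text{for all non-zero }w\in\Lambda_j(d).
\end{equation}
Indeed, suppose that $w=(x,y)$ violates this, and write $\theta=\theta(d)$. The vector
\begin{equation}
x(u,v)-y(U,V)=\Big(U(x\theta-y),\ \frac{\sigma xn}U+(x\theta-y)V\Big)
\end{equation}
is a non-zero element of $L(d)$ whose second coordinate is divisible by $2^j$. Dividing that coordinate by $2^j$ gives an element of $L(2^jd)$. In absolute value, its first coordinate is at most $2\eta\sqrt n$, and its second is at most $\eta\sqrt n+\eta W/(\kappa2^j)\leqslant2\eta\sqrt n$. This contradicts the badness of $d$.

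\smallskip\noindent\textit{Step 2: few cells are occupied.}
A \textit{cell} of level $j\geqslant j_0$ is a pair $(I,\Lambda)$, where $I\subseteq[0,1)$ is a half-open dyadic interval of length $\kappa^{-2}2^{-j}$ and $\Lambda\subset\Z^2$ has cyclic quotient of order $2^j$. There are $3\cdot2^{j-1}$ such lattices, and each equals $\Z w+2^j\Z^2$ for any $w\in\Lambda\setminus2\Z^2$. Hence there are $\frac32\kappa^24^j$ cells of level $j$. Each has $4^\nu$ \textit{descendants} of level $j+\nu$, namely the cells $(I^*,\Lambda^*)$ with $I^*\subseteq I$ and $\Lambda^*\subseteq\Lambda$. A bad $d$ \textit{occupies} $(I,\Lambda)$ if $\theta(d)\in I$ and $\Lambda_j(d)=\Lambda$.

Let $\nu$ be the least integer such that $K:=\eta2^\nu\geqslant C_0\eta^{-3}$, where $C_0$ is a large absolute constant. We claim that every cell of level $j$ has at most $(1-\eta^2/8)4^\nu$ occupied descendants of level $j+\nu$.

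We may assume that the cell $(I,\Lambda)$ is itself occupied, say by $d_0$. Put $\theta_0=\theta(d_0)$. Let $\Gamma$ and $\Gamma'$ be the images under $\Phi_{\theta_0,j}$ of $\Lambda$ and of its index-two sublattice $\Lambda\cap2\Z^2$. The interval $I'=\kappa^22^j(\theta_0-I)$ has length $1$ and contains $0$. If $x>0$ and $(X,Y)=\Phi_{\theta_0,j}(x,y)$, then $y/x\in I$ exactly when $X/Y\in I'$. Consider the triangles
\begin{equation}
\mathcal T_R=\{(X,Y):0<Y\leqslant R,\ X/Y\in I'\},
\end{equation}
of area $R^2/2$ and perimeter $O(R)$. By (\ref{eq:noshort}), a reduced basis of $\Gamma'$ spans a parallelogram of area $2$ and diameter $O(1/\eta)$. So the number of points of the coset $\Gamma\setminus\Gamma'$ in $\mathcal T_R$ is
\begin{equation}
F(R)=R^2/4+O(R\eta^{-1}+\eta^{-2}).
\end{equation}
Moreover, $F(R)=0$ for $R\leqslant\eta$ by (\ref{eq:noshort}). A point of this coset that is not primitive in $\Gamma$ is $r$ times another point of the coset, with $r\geqslant3$ odd. The number of primitive points of the coset in $\mathcal T_K$ is therefore at least
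\begin{equation}
F(K)-\sum_{\substack{3\leqslant r\leqslant K/\eta\\ r\text{ odd}}}F(K/r)\geqslant\Big(2-\frac{\pi^2}8\Big)\frac{K^2}4-O\Big(\frac K\eta\ln\frac K\eta+\frac K{\eta^3}\Big)\geqslant\frac{K^2}8,
\end{equation}
provided that $C_0$ is large enough.

Let $w=(x,y)\in\Lambda\setminus2\Z^2$ be the preimage of one of these points. Associate with it the descendant $(I^*,\Lambda^*)$ for which $y/x\in I^*$ and $\Lambda^*=\Z w+2^{j+\nu}\Z^2$. Every $\theta\in I^*$ satisfies $|\theta-y/x|\leqslant\kappa^{-2}2^{-j-\nu}$, and so
\begin{equation}
\label{eq:short}
\|\Phi_{\theta,j+\nu}(w)\|_\infty\leqslant\frac x{\kappa2^{j+\nu}}\leqslant K2^{-\nu}=\eta.
\end{equation}
By (\ref{eq:noshort}), this descendant is not occupied.

Different points give different descendants. Indeed, two distinct primitive points with $Y>0$ are linearly independent. If they gave the same descendant, (\ref{eq:short}) would produce two independent vectors in a lattice of covolume $1$ with determinant at most $2\eta^2<1$ in absolute value. We have thus found at least $K^2/8=\eta^24^\nu/8$ unoccupied descendants, which proves the claim.

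\smallskip\noindent\textit{Step 3: no cell is crowded.}
Let $J\geqslant j_0$ satisfy $2^J\leqslant n^{1/16}$. We claim that the number of bad $d$ occupying a given cell $(I,\Lambda)$ of level $J$ is
\begin{equation}
\label{eq:cell}
O\Big(\frac n{\eps\kappa4^J}\Big).
\end{equation}
Fix $\sigma$, $U$ and a vector $(x,y)\in\Lambda\setminus2\Z^2$. Multiplying $xv\equiv yV$ by $U$ and using (\ref{eq:basis}), we get
\begin{equation}
(yU-xu)V\equiv\sigma nx\pmod{2^J}.
\end{equation}
The coefficient of $V$ is odd. For odd $x$ this is forced by the right-hand side, and for even $x$ it holds because $yU$ is odd. So $u$ modulo $2^J$ determines $V$ modulo $2^J$. The pairs $(u,V)$ therefore lie in at most $2^J$ products $P\times Q$ of arithmetic progressions with difference $2^J$, where
\begin{equation}
|P|\leqslant U|I|2^{-J}+1=O(U\kappa^{-2}4^{-J}),\qquad|Q|\leqslant2W2^{-J}+1=O(W2^{-J}).
\end{equation}
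Both lengths are at most $U$, since $J\geqslant j_0$. In addition, $\gcd(u,U)=1$ and $uV\equiv-\sigma n\pmod U$.

We count the solutions of this congruence in $P\times Q$ by completion. Write $e_U(z)=\exp(2\pi iz/U)$ and $\hat P(h)=\sum_{z\in P}e_U(-hz)$, and define $\hat Q$ similarly. The number of solutions is
\begin{equation}
\label{eq:complete}
\frac1{U^2}\sum_{h,h'\bmod U}\hat P(h)\hat Q(h')S(h,-\sigma nh';U),\qquad S(h,h';U)=\sum_{z\in\Z_U^*}e_U(hz+h'z^{-1}).
\end{equation}
The term $h=h'=0$ is at most $|P||Q|/U=O(W\kappa^{-2}8^{-J})$. For the other terms we use Weil's bound \cite[Cor.~11.12]{ik},
\begin{equation}
|S(h,h';U)|\leqslant\tau(U)\gcd(h,h',U)^{1/2}U^{1/2}.
\end{equation}
We bound $\gcd(h,nh',U)$ by $\gcd(h,U)$ if $h\neq0$, and by $\gcd(n,U)\gcd(h',U)$ if $h=0$. As $2^J$ is invertible modulo $U$, summing the geometric series gives
\begin{equation}
\frac1U\sum_{h\neq0}|\hat P(h)|\gcd(h,U)^{1/2}\leqslant\sum_{1\leqslant h\leqslant U/2}\frac{\gcd(h,U)^{1/2}}h=O(\tau(U)\ln U),
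\end{equation}
and the same holds for $Q$. So the remaining terms of (\ref{eq:complete}) contribute at most $n^{o(1)}\gcd(n,U)^{1/2}U^{1/2}$.

Now sum over the $2^J$ products, the two signs and the $O(\kappa\sqrt n)$ values of $U$. The main terms give (\ref{eq:cell}). We have $\sum_{U\leqslant W}\gcd(n,U)^{1/2}\leqslant\tau(n)W$ and $W\leqslant4\sqrt{mn}$, so the other terms give at most $2^Jn^{3/4+o(1)}\leqslant n^{13/16+o(1)}$. This is absorbed by (\ref{eq:cell}), because $n/(\eps\kappa4^J)\geqslant n^{7/8}/4$.

\smallskip\noindent\textit{Step 4: conclusion.}
Let $p$ be the largest integer for which $J=j_0+p\nu$ satisfies $2^J\leqslant n^{1/16}$. Both $j_0$ and $\nu$ are $O(\ln(1/\eps))$, which is $O(\ln m)$. Hence $p\geqslant c_1m/\ln(1/\eps)$ for an absolute $c_1>0$. By Step 2, at most $\frac32\kappa^24^J(1-\eta^2/8)^p$ cells of level $J$ are occupied. By Step 3, the number of bad $d$ with the given $\kappa$ is then $O(n\kappa\eps^{-1}\exp(-p\eta^2/8))$. Summing over the powers of two $\kappa\leqslant4/\eps$ completes the proof.
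\end{proof}

\subsection{Almost All Polynomials}
\begin{prop}
\label{prop:main}
There are absolute constants $c,C>0$ such that for every $m\geqslant2$, every primitive $f$ and every $0<\eps\leqslant1/2$, the fraction of primitive $g$ with $D(f,g)>\eps$ is at most
\begin{equation}
\label{eq:main}
Cm^2\exp\Big(-\frac{c\,\eps^2m}{\ln(1/\eps)}\Big).
\end{equation}
In particular, all but a fraction $O(m^{-2})$ of the primitive $g$ satisfy
\begin{equation}
\label{eq:rate}
\big|\tr{(\A^t-\beta_t\I)(\B^s-\beta_s\I)}\big|=O\Big((t+s)\frac{\ln m}{\sqrt m}\Big)
\end{equation}
simultaneously for all $\A\in\mathcal A(f)$, all $\B\in\mathcal A(g)$ and all $t,s\geqslant1$.
\end{prop}
\begin{proof}
If $\eps<m^{-1/2}$, then (\ref{eq:main}) exceeds $1$ for suitable constants. So assume that $\eps\geqslant m^{-1/2}$, and fix a root $\alpha$ of $f$. Each primitive $g$ has $m$ roots $\alpha^d$ with $d\in\Z_n^*$. Since $n$ has fewer than $m$ prime factors, $|\Z_n^*|\geqslant n/m$.

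By Proposition \ref{prop:height}, if $D(f,g)>\eps$, then either $H(f,g)>\eps\sqrt n$ or the pair is resonant. In the first case the corresponding $d$ are bad, by (\ref{eq:height}). Lemma \ref{lem:count} and the inequality $\eps^{-2}\leqslant m$ show that the fraction of such $g$ obeys a bound of the form (\ref{eq:main}).

In the second case, after conjugating both roots, we see that $g\hat g$ has a root $\alpha z$ with $z$ of order at most $\sqrt n$. There are at most $\tau(n)\sqrt n$ such $z$, and each accounts for at most two polynomials $g$. Their fraction is $O(m^2\tau(n)n^{-1/2})=O(m^2n^{-1/3})$, which also obeys (\ref{eq:main}) if $c$ is small enough.

For the last statement, take $\eps=C_1m^{-1/2}\ln m$ with $C_1$ a large constant. For large $m$ we have $\eps\leqslant1/2$ and $\ln(1/\eps)\leqslant\frac12\ln m$. Thus (\ref{eq:main}) is at most $Cm^{2-2cC_1^2}=O(m^{-2})$.
\end{proof}

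The exceptional fractions are summable in $m$. Hence, if the $f_m$ are arbitrary and each $g_m$ is a uniformly random primitive polynomial, then almost surely the matrices are asymptotically independent for every sequence of seeds. The seeds may even be chosen adversarially after the polynomials are known.

\section{Examples}
\label{sec:ex}

\subsection{Dependent Pairs}
Let $m\geqslant6$ be even, so that $3\mid n$. The numbers $1\pm n/3$ are coprime to $n/3$, and at least one of them is not divisible by $3$. Call it $d$, so that $d\in\Z_n^*$. Let $\alpha$ generate $\F^*$, and let $f$ and $g$ be the minimal polynomials of $\alpha$ and $\gamma=\alpha^d$.

These polynomials are different and non-reciprocal. Otherwise $d\equiv\pm2^j\pmod n$ for some $0\leqslant j<m$. Since $3d\equiv3\pmod n$, it would follow that $n$ divides both $3(2^j\mp1)$ and $3(2^{m-j}\mp1)$. One of the two exponents is at most $m/2$, and $3(2^{m/2}+1)<n$. So the only possibility is $j=0$ and $d\equiv1$, which is false.

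On the other hand, $\gamma/\alpha$ has order $3$. By (\ref{eq:res}), every seed $a$ satisfies
\begin{equation}
\Big|\tr{\A(\alpha,a)\A(\gamma,a)}-\frac1{12}\Big|\leqslant\frac6{\sqrt q}.
\end{equation}
The reason is that the two matrices agree on every third diagonal. The same mechanism makes character sums of polynomials of small index large \cite{ww}. Thus the hypothesis of \cite{st} does not imply independence for all seeds, and the exceptions in Propositions \ref{prop:allpoly} and \ref{prop:main} cannot be removed.

\subsection{Explicit Families}
Let $z$ generate $\F^*$ and let $u_1,\dots,u_k$ be distinct odd positive integers coprime to $n$. Define generators $\alpha_i$ by $\alpha_i^{u_i}=z$. Then (\ref{eq:joint}) holds for all seeds. If $m$ is an odd prime, every prime factor of $n$ exceeds $2m$, so we may take $u_i=2i-1$ for $k\leqslant m$. For fixed $k$ this gives $k$ ensembles whose joint moments of total order $t$ factor with error $O_k(t/\sqrt n)$, whatever the seeds. For any odd $m$, a Golomb sequence and its decimation by $3$ give $D(f,g)\leqslant3/\sqrt q$.

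\subsection{The Mean Square}
For any generator $\alpha$, we have $\alpha^i+\alpha^{-i}=\alpha^j+\alpha^{-j}$ exactly when $j\equiv\pm i\pmod n$. This holds for $2n-1$ pairs $(i,j)$. Expanding the square and averaging over both seeds gives, for all primitive $f$ and $g$,
\begin{equation}
\E\,\mu_{11}(\A,\B)^2=\frac1{16q^2}\Big(2n-1+\frac{(n-1)^2}{n^2}\Big)\sim\frac1{8n}.
\end{equation}
So the order $1/n$ in part 3 of Proposition \ref{prop:allpoly} is optimal. The rate $O(1/n)$ stated in \cite{st} concerns a different quantity, the signed mean $\E\,\mu_{ts}$, and we do not revisit it.

\section{Conclusions}
\label{sec:conc}
We have shown that asymptotic independence of matrices built from Golomb sequences holds for individual pairs. It holds for all seeds when the pair of polynomials is typical. For arbitrary polynomials it holds for explicit seeds and, at any fixed tolerance and for any first seed, for all but boundedly many second seeds. Among pairs of height $o(\sqrt n)$, resonance of bounded height is the only obstruction to independence for all seeds. Our method does not decide whether the same is true for the rare pairs whose height is comparable to $\sqrt n$, and we do not know whether the rate in (\ref{eq:rate}) can be improved to a negative power of $n$.

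\begin{thebibliography}{99}
\bibitem{wigner} E.~P. Wigner, ``Characteristic vectors of bordered matrices with infinite dimensions,'' \emph{Ann. of Math.}, vol.~62, pp.~548--564, 1955.
\bibitem{golomb} S.~W. Golomb, \emph{Shift Register Sequences}. Holden-Day, 1967.
\bibitem{sxt} I.~Soloveychik, Y.~Xiang, and V.~Tarokh, ``Symmetric pseudo-random matrices,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, no.~4, pp.~3179--3196, 2018.
\bibitem{st} I.~Soloveychik and V.~Tarokh, ``Asymptotically pseudo-independent matrices,'' arXiv:1809.00408, 2018.
\bibitem{chan} C.~H. Chan, ``Comment on `Symmetric pseudo-random matrices','' arXiv:2609.30689, 2026.
\bibitem{katz} N.~M. Katz, \emph{Convolution and Equidistribution: Sato--Tate Theorems for Finite-Field Mellin Transforms}, Ann. of Math. Studies 180. Princeton University Press, 2012.
\bibitem{rojas} A.~Rojas-Le\'on, ``Equidistribution and independence of Gauss sums,'' arXiv:2207.12439, 2022.
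\bibitem{canetti} R.~Canetti, J.~Friedlander, S.~Konyagin, M.~Larsen, D.~Lieman, and I.~Shparlinski, ``On the statistical properties of Diffie--Hellman distributions,'' \emph{Israel J. Math.}, vol.~120, pp.~23--46, 2000.
\bibitem{mt} B.~de Mathan and O.~Teuli\'e, ``Probl\`emes diophantiens simultan\'es,'' \emph{Monatsh. Math.}, vol.~143, pp.~229--245, 2004.
\bibitem{els} M.~Einsiedler, M.~Luethi, and N.~Shah, ``Primitive rational points on expanding horocycles in products of the modular surface with the torus,'' arXiv:1901.03078, 2019.
\bibitem{gl} O.~Gabber and F.~Loeser, ``Faisceaux pervers $\ell$-adiques sur un tore,'' \emph{Duke Math. J.}, vol.~83, pp.~501--606, 1996.
\bibitem{fresan} J.~Fres\'an, ``\'Equir\'epartition de sommes exponentielles (travaux de Katz),'' S\'eminaire Bourbaki, arXiv:1910.08572, 2019.
\bibitem{ik} H.~Iwaniec and E.~Kowalski, \emph{Analytic Number Theory}. American Mathematical Society, 2004.
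\bibitem{ww} D.~Wan and Q.~Wang, ``Index bounds for character sums with polynomials over finite fields,'' arXiv:1507.00988, 2015.
\end{thebibliography}
\end{document}
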